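# THE BIAS OF REDESCENDING M–ESTIMATES OF REGRESSION WHEN THE OUTLIERS DO NOT KNOW THE TRUE PARAMETER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yohai and Zamar showed that a regression M–estimate with bounded loss has maximum bias asymptotic to $\gamma^{**}\sqrt\epsilon$. The outliers which cause this bias have to be aimed at the true parameter. We ask what happens when the contamination is arbitrary, but is chosen before the parameter is drawn from a normal prior. The errors are assumed smooth, symmetric and unimodal, and $\psi$ continuous with compact support. First we prove that the average bias is then $O(\epsilon)$, uniformly in the contamination, with an asymptotic constant free of the dimension and of the carrier distribution. For point masses the worst slope is exactly $(\gamma^{**})^2$ times the peak of the marginal prior density. We also find the exact asymptotics of the worst $q$th moment of the bias for every $q>1$. Then we solve Hampel's problem for this slope, in the limit of a diffuse prior, over all regression equivariant estimates with a regular influence function, bounded influence estimates included. The solution is the Yohai–Zamar estimate. Finally, we extend the lower bound to finite samples for equivariant estimates with finite variance.

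*AMS subject classifications:* Primary 62F35, Secondary 62J05.

*Key Words:* Average bias, generalized contamination sensitivity, Hampel's problem, maximal inequality.

**1. Introduction.** Suppose that the independent observations $(x_i,y_i)$ satisfy

$$y_i=\theta'x_i+u_i,\qquad 1\le i\le n,\tag{1.1}$$

where the carriers $x_i\in R^p$ have distribution $G_0$ and the errors have density $f$. Call $H_\theta$ the distribution of one observation. A fraction $\epsilon$ of outliers with distribution $H^*$ changes it to

$$H_{\theta,\epsilon}=(1-\epsilon)H_\theta+\epsilon H^*.$$

We use coordinates in which $E_{G_0}(xx')=I$, so that the usual invariant bias of a functional $T$ is $\|T(H_{\theta,\epsilon})-\theta\|$. Its supremum over $H^*$ is the maximum bias $B_T(\epsilon)$.

An M–estimate with general scale (Martin, Yohai and Zamar, 1989) is given by

$$T(H)=\arg\min_t E_H\,\rho\left(\frac{y-t'x}{s(H)}\right).\tag{1.2}$$

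For bounded $\rho$ with derivative $\psi$, and $s(H_\theta)=1$, Yohai and Zamar (1992) proved that

$$B_T(\epsilon)\sim\gamma\sqrt\epsilon,\qquad \gamma^2=\frac1\lambda\int|\psi(v)|\,dv,\qquad \lambda=-\int\psi(v)f'(v)\,dv.\tag{1.3}$$

The constant $\gamma$ is their generalized contamination sensitivity $\gamma^{**}$. They also found the $\psi$ with least asymptotic variance under a bound on $\gamma$, now known as the optimal $\psi$–function. Svarc, Yohai and Zamar (2002) studied the corresponding problem for fixed $\epsilon$. Further maximum bias results for residual based estimates are due to Yohai and Zamar (1993), Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007).

This optimality holds within a class whose members all have infinite gross error sensitivity. The estimates of Krasker and Welsch (1982) and of Maronna and Yohai (1993) have maximum bias of order $\epsilon$, which is the best possible order (He and Simpson, 1993). For small $\epsilon$ they beat every estimate (1.2).

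However, the contamination which attains (1.3) is a high leverage point on a wrong hyperplane whose coefficients are within $\gamma\sqrt\epsilon$ of $\theta$. To place it one must know $\theta$ to that accuracy, and miscoded values or records from another population carry no such knowledge. We therefore ask: *how large is the bias, and which estimate is best, if $H^*$ is arbitrary but does not depend on $\theta$?*

Let $\Pi=N(\mu,\tau^2I)$ with $\tau>0$, and define

$$b_q(T,\epsilon,H^*)=\int\|T(H_{\theta,\epsilon})-\theta\|^q\,\Pi(d\theta),\qquad \kappa=\frac1{\tau\sqrt{2\pi}}.\tag{1.4}$$

We call $b_1$ the *average bias*. The contamination may depend on $T$, $\epsilon$, $\mu$, $\tau$, $f$ and $G_0$, and its leverage is unrestricted. The excluded case $\tau=0$ leads back to the maximum bias.

This criterion resembles the smoothed analysis of algorithms of Spielman and Teng (2004). Within robustness, the closest ideas we know are those of Shevlyakov, Morgenthaler and Shurygin (2008), who rate location estimates by $\int\psi^2/\lambda^2$, and of Riani, Atkinson and Perrotta (2014), who simulate the bias as a cluster of outliers moves along a path. The oblivious outliers of d'Orsi, Novikov and Steurer (2021) are a different notion, since they alter only the responses. We have not found (1.4) studied before.

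In Section 2 we show that averaging replaces $\gamma\sqrt\epsilon$ by a multiple of its square. The worst average bias over point masses is asymptotic to $\kappa\gamma^2\epsilon$, and over all contaminations it is asymptotically at most 12 times larger. We also obtain the exact worst case for $q>1$. In Section 3 we show that, for the average bias and a diffuse prior, the optimal $\psi$–function solves Hampel's problem among all regular equivariant estimates, whether or not they downweight leverage. In Section 4 we make a numerical comparison with bounded influence estimates.

**2. The average bias of M–estimates.** The following assumptions are used throughout this section.

**A.1.** $f$ is positive, even and continuously differentiable, $f'(v)<0$ for $v>0$, and $f'(v)\to0$ as $v\to\infty$.

**A.2.** $x$ and $u$ are independent and $E(xx')=I$.

**A.3.** $\rho$ is even and $\rho(0)=0$. Its derivative $\psi$ is continuous, nonnegative on $[0,\infty)$, not identically zero, and zero outside some interval $[-c,c]$.

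**A.4.** $\sup_{\theta,H^*}|s(H_{\theta,\epsilon})-1|\to0$ as $\epsilon\to0$.

The last condition is the one that Yohai and Zamar impose on the scale. The usual S– and MM–estimates are covered.

Let $T$ be any measurable choice of minimizer in (1.2). In this section we normalize $\rho(\infty)=1$, so that $\gamma^2=2/\lambda$. Put

$$h=\gamma\sqrt\epsilon,\qquad s=s(H_{\theta,\epsilon}),\qquad e=T(H_{\theta,\epsilon})-\theta,$$

$$Q(w)=\frac{1-\epsilon}{\epsilon}E\left[\rho\left(\frac{u-w'x}{s}\right)-\rho\left(\frac us\right)\right],\qquad R(t)=\int\rho\left(\frac{y-t'x}{s}\right)dH^*.$$

Then $0\le R\le1$, and $e$ minimizes $Q(w)+R(\theta+w)$. Both $Q$ and $R$ depend on $\theta$ through $s$.

LEMMA 2.1. *There are numbers $\alpha=\alpha(\epsilon)\to0$ and even functions $\bar\psi=\bar\psi_\epsilon$, not depending on $\theta$ or $H^*$, such that for small $\epsilon$:*

*(a) $Q(0)=0$, $\nabla Q(0)=0$, and the eigenvalues of $h^2\nabla^2Q(w)/2$ lie in $[1-\alpha,1+\alpha]$ for $\|w\|\le2h$;*

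*(b) $\|e\|\le2h$;*

*(c) $|\psi(v/s)|/s\le\bar\psi(v)$ for all $v$, and $\int_0^\infty\bar\psi\le1+\alpha$.*

PROOF. The function $m(a,s)=E\rho((u-a)/s)$ is even in $a$, and

$$\partial_am=\int_0^\infty\psi(v)[f(sv-a)-f(sv+a)]\,dv,\qquad \partial_a^2m=-\int\psi(v)f'(sv+a)\,dv.$$

The second derivative is bounded and continuous, and equals $\lambda$ at $(0,1)$. Hence (a) follows from **A.2**, **A.4** and dominated convergence.

The first derivative is nonnegative for $a\ge0$, so $Q$ is nondecreasing along rays from 0. For $\|w\|\ge2h$ this gives $Q(w)\ge4(1-\alpha)>1\ge R(\theta)$, which proves (b).

For (c), let $\bar\psi(v)$ be the supremum of $|\psi(v/s)|/s$ over the range of $s$ allowed by **A.4**. By **A.3**, $\int_0^\infty\bar\psi\to1$. ∎

By (a), for $\|w\|\le2h$ and $0\le\eta\le1$,

$$\left|Q(w)-\frac{\|w\|^2}{h^2}\right|\le\alpha\frac{\|w\|^2}{h^2},\qquad Q(w)-Q(\eta w)\ge(1-\alpha)(1-\eta^2)\frac{\|w\|^2}{h^2}.\tag{2.1}$$

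We now view the contamination as a measure on hyperplanes of the parameter space. Let $\nu$ be the image of $H^*(dx,dy)\,\bar\psi(v)\,dv$, restricted to $x\ne0$, under the map $(x,y,v)\mapsto\{t:y-t'x=v\}$. It has mass at most $2(1+\alpha)$ and does not depend on $\theta$. By (c),

$$|R(t_1)-R(t_2)|\le\nu\{L:L\text{ meets the segment }[t_1,t_2]\}.\tag{2.2}$$

So the estimate can move a distance $r$ only if hyperplanes of mass about $r^2/h^2$ pass within $r$ of $\theta$. Bounding the probability of this event separately at each scale $r$ would lose a factor $\log(1/\epsilon)$. The next lemma avoids that loss, in any dimension.

LEMMA 2.2. *Let $\nu$ be a measure of finite mass $M$ on the hyperplanes of $R^p$. For $k>0$ put*

$$N_r(\theta)=\nu\{L:\operatorname{dist}(\theta,L)\le r\},\qquad D_k(\theta)=\max\{r\ge0:r^2\le kN_r(\theta)\}.$$

*Then $\int D_k\,d\Pi\le6\kappa Mk$.*

PROOF. Since $N_r(\theta)$ is upper semicontinuous in $(r,\theta)$, the maximum exists and $D_k$ is measurable. Clearly $D_k\le\sqrt{kM}$ and $D_k\le D_{9k}$.

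Fix a hyperplane $L$ with unit normal $a$, and a point $w\in L$. Write $\theta_z=w+za$, and set

$$A=\{z:0<|z|\le D_k(\theta_z)\},\qquad l=\sup_{z\in A}|z|.$$

Take $z,z_1\in A$ with $|z|\le|z_1|$, and let $r=D_k(\theta_{z_1})$. Then $\|\theta_z-\theta_{z_1}\|\le2r$, so

$$N_{3r}(\theta_z)\ge N_r(\theta_{z_1})\ge\frac{r^2}{k}=\frac{(3r)^2}{9k}.$$

Therefore $D_{9k}(\theta_z)\ge3r\ge3|z_1|$. It follows that $D_{9k}(\theta_z)\ge3l$ throughout $A$, while $A$ has length at most $2l$. Hence $\int_A dz/D_{9k}(\theta_z)\le2/3$.

Under $\Pi$ the coordinate $z$ is independent of $w$ and has density at most $\kappa$. Integrating over $w$ and then over $L$, we get

$$\int_{\{D_k>0\}}\frac{D_k^2}{D_{9k}}\,d\Pi\le k\int_{\{D_k>0\}}\frac{N_{D_k(\theta)}(\theta)}{D_{9k}(\theta)}\,\Pi(d\theta)\le\frac23\kappa Mk.$$

Let $F(k)=k^{-1}\int D_k\,d\Pi$. The Cauchy–Schwarz inequality now gives $F(k)^2\le6\kappa M\,F(9k)$. After $j$ iterations,

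$$F(k)\le(6\kappa M)^{1-2^{-j}}F(9^jk)^{2^{-j}}.$$

Since $F(9^jk)\le\sqrt{M/k}$, the lemma follows on letting $j\to\infty$. ∎

THEOREM 2.1. *Under **A.1–A.4**, as $\epsilon\to0$,*

$$\sup_{H^*}b_1(T,\epsilon,H^*)\le(12+o(1))\,\kappa\gamma^2\epsilon,$$

*where the $o(1)$ term does not depend on $\mu$ or $\tau$.*

PROOF. By (2.1), the minimizing property of $e$, and (2.2),

$$(1-\alpha)\|e\|^2/h^2\le Q(e)\le R(\theta)-R(\theta+e)\le N_{\|e\|}(\theta).$$

Thus $\|e\|\le D_k(\theta)$ with $k=h^2/(1-\alpha)$. Apply Lemma 2.2 with $M\le2(1+\alpha)$. ∎

Exact constants require a one–dimensional lemma. Say that a function $r$ on $R$ is *controlled* by the measures $\omega_+,\omega_-$ if, whenever $t_1<t_2$,

$$r(t_1)-r(t_2)\le\omega_+(t_1,t_2],\qquad r(t_2)-r(t_1)\le\omega_-[t_1,t_2).$$

LEMMA 2.3. *Let $\omega_+$ and $\omega_-$ each have mass at most $M$, and let $k>0$. There is a function $d\ge0$ such that*

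$$\int d(z)^q\,dz\le\frac{2}{q+1}(kM)^{(q+1)/2}\qquad\text{for all }q\ge1,$$

*and such that $|\zeta|\le d(z)$ whenever some controlled function $r$ satisfies*

$$r(z+\eta\zeta)-r(z+\zeta)\ge(1-\eta^2)\zeta^2/k\qquad\text{for all }0\le\eta\le1.\tag{2.3}$$

PROOF. Let $W(t)=\omega_+(-\infty,t]$, and consider the Moreau envelope

$$U(z)=\max_t\,[W(t)-(t-z)^2/k].$$

Let $z+d_+(z)$ be the largest maximizer. Then $d_+\ge0$, $0\le U\le M$ and $d_+^2\le k(M-U)$. The function $U(z)+z^2/k$ is convex, so $U$ is locally Lipschitz and $U'=2d_+/k$ almost everywhere. Hence

$$\int d_+^q\,dz\le\frac k2\int[k(M-U)]^{(q-1)/2}\,U'\,dz\le\frac{(kM)^{(q+1)/2}}{q+1}.$$

If (2.3) held with $\zeta>d_+(z)$, the choice $\eta=d_+(z)/\zeta$ would show that $z+\zeta$ is also a maximizer, a contradiction. By reflection, $\omega_-$ gives a function $d_-$ which bounds $-\zeta$. Take $d=\max(d_+,d_-)$. ∎

THEOREM 2.2. *Assume **A.1–A.4**, and fix $\Pi$ and $q\ge1$. Then, as $\epsilon\to0$,*

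$$\sup_{H^*}b_q(T,\epsilon,H^*)\sim\frac{2\kappa}{q+1}\,(\gamma\sqrt\epsilon)^{q+1}\tag{2.4}$$

*in each of the following cases:*

*(a) $H^*$ ranges over the point masses, or over all distributions whose carriers lie on some line through the origin;*

*(b) $q>1$ and $H^*$ ranges over all distributions on $R^{p+1}$.*

PROOF. *Lower bound.* Let $a$ be a unit vector, and let $H^*$ be the point mass at $x=Ka$, $y=\mu'x$. Put $z=a'(\theta-\mu)$. If $(1+\alpha)z^2<h^2$, the objective at $w=-za$ equals $Q(-za)<1$. Hence $R(\theta+e)<1$, which forces $|z+a'e|\le cs/K$. Letting $K\to\infty$, we see that the supremum over point masses is at least

$$\int|z|^q\,1\{(1+\alpha)z^2<h^2\}\,d\Pi\sim\frac{2\kappa}{q+1}h^{q+1}.$$

*Upper bound in (a).* Suppose that $x=\xi a$ under $H^*$, with $\|a\|=1$. Then $R(t)=r(a't)$. Let $\omega_\pm$ be the images of $H^*(dx,dy)\bar\psi(v)dv$, restricted to $\pm\xi v>0$, under $(x,y,v)\mapsto(y-v)/\xi$. These measures control $r$, have mass at most $1+\alpha$, and do not depend on $\theta$.

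Compare $e$ with $\eta e$ and use (2.1). This gives (2.3) with $z=a'\theta$, $\zeta=a'e$ and $k=h^2/(1-\alpha)$. Also $R(\theta+\zeta a)=R(\theta+e)$, so $Q(e)\le Q(\zeta a)$. Therefore

$$(1-\alpha)\|e\|^2\le(1+\alpha)\zeta^2\le(1+\alpha)\,d(a'\theta)^2.$$

The density of $a'\theta$ is at most $\kappa$, so Lemma 2.3 gives the bound.

*Upper bound in (b).* Fix $0<\delta<1/4$. We reduce the problem to one dimension in four steps.

*Step 1: finitely many slabs.* Let $C$ have density $\psi$ on $[0,c]$, independently of $(x,y)\sim H^*$. Then $\int\rho(y-t'x)\,dH^*=P(|y-t'x|>C)$. These events are unions of two half–spaces of $R^{p+2}$. By Vapnik and Chervonenkis (1971), their empirical frequencies converge uniformly in $t$, at a rate which does not depend on the distribution. So there is $N=N(p,\delta)$ such that, for every $H^*$, some sets

$$S_j=\{t:|y_j-t'x_j|\le C_j\},\qquad1\le j\le N,$$

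make $\tilde R(t)=N^{-1}\#\{j:t\notin S_j\}$ approximate this probability within $\delta^2/4$ for all $t$. Moreover $\sup_v|\rho(v/s)-\rho(v)|\to0$. Using (2.1), we obtain for small $\epsilon$ and all $\theta$ and $H^*$

$$\|e\|^2/h^2+\tilde R(\theta+e)\le\|w\|^2/h^2+\tilde R(\theta+w)+\delta^2,\qquad\|w\|\le2h.\tag{2.5}$$

Indices with $x_j=0$ contribute a constant and may be dropped. The other $S_j$ are slabs, and we call their boundary hyperplanes *faces*.

*Step 2: groups of nearly parallel slabs.* Define an acute angle $\phi$ by $(1-\delta)/\cos^2\phi=1-\delta+\delta^2$. Join two slabs if their normal lines form an angle less than $\phi/N$, and call the connected components *groups*. The normal lines in a group $G$ lie within angle $\phi$ of a single unit vector $a_G$.

Let $B$ be the closed ball of radius $3h$ about $\theta$. Call $\theta$ *good* if

(i) $B$ meets no intersection of two nonparallel faces, and

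(ii) $B$ does not meet faces from two different groups.

A violation by a given pair of faces confines a two–dimensional projection of $\theta$ to a disc of radius $3h$, or to a parallelogram of area at most $36h^2/\sin(\phi/N)$. Hence

$$\Pi(\theta\text{ is not good})\le K_1h^2,$$

where $K_1$ depends only on $p$, $\delta$ and $\tau$.

From now on let $\theta$ be good, with $\|e\|>\delta^{1/4}h$. By (2.5) with $w=0$, $\tilde R$ is not constant on $B$. So $B$ meets the faces of exactly one group $G$. Let $\Lambda$ be the line through $\theta$ in direction $a_G$.

*Step 3: moving the estimate onto $\Lambda$.* We claim that some $t_1\in\Lambda$ satisfies

$$\tilde R(t_1)\le\tilde R(\theta+e),\qquad\|t_1-\theta\|\le\|e\|/\cos\phi\le3h.\tag{2.6}$$

Let $P$ be the intersection of the slabs containing $\theta+e$. If $\theta\in P$, take $t_1=\theta$. Otherwise the segment from $\theta$ to $\theta+e$ enters $P$ at a point $t_0$ of some face $L$, which belongs to $G$. Let $t_1$ be the point where $L$ meets $\Lambda$. Its distance from $\theta$ is at most $\operatorname{dist}(\theta,L)/\cos\phi\le\|e\|/\cos\phi$. The segment $[t_0,t_1]$ lies in $L\cap B$. It could leave a slab only through a face not parallel to $L$, and (i) excludes this. Thus $t_1\in P$, which proves (2.6).

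*Step 4: the one–dimensional problem.* Let $\tilde R_G$ be the part of $\tilde R$ due to $G$, and put $M_G=\#G/N$ and $k=h^2/(1-\delta)$. Each slab of $G$ meets $\Lambda$ in a compact interval. So $\tilde R_G$ is controlled on $\Lambda$ by two measures of mass $M_G$, with atoms at the left and at the right endpoints. Applying Lemma 2.3 on every line parallel to $a_G$ yields a function $d_G$ on $R^p$ with

$$\int d_G^q\,d\Pi\le\frac{2\kappa}{q+1}(kM_G)^{(q+1)/2}.$$

Let $\zeta$ minimize $\zeta^2/k+\tilde R_G(\theta+\zeta a_G)$. Then $|\zeta|\le d_G(\theta)$ and $|\zeta|\le\sqrt k\le2h$. Since $\tilde R-\tilde R_G$ is constant on $B$, comparison with $t_1$ gives

$$(1-\delta)\zeta^2/h^2+\tilde R(\theta+\zeta a_G)\le(1-\delta+\delta^2)\|e\|^2/h^2+\tilde R(\theta+e).$$

Adding (2.5) with $w=\zeta a_G$, we obtain $(1-\delta)\|e\|^2\le\zeta^2+\delta h^2$. Because $\|e\|^2>\sqrt\delta\,h^2$, this implies

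$$(1-\delta-\sqrt\delta)\|e\|^2\le d_G(\theta)^2.$$

Sum over the groups, using $\sum_GM_G\le1$, and add the two excluded sets of $\theta$. The result is

$$b_q\le(1-\delta-\sqrt\delta)^{-q/2}\frac{2\kappa}{q+1}k^{(q+1)/2}+K_1h^2(2h)^q+(\delta^{1/4}h)^{q-1}b_1.$$

By Theorem 2.1, $b_1\le13\kappa h^2$ for small $\epsilon$. Divide by $h^{q+1}$, let $\epsilon\to0$, and then let $\delta\to0$. The last term vanishes because $q>1$. ∎

REMARK 2.1. The worst root mean square bias is thus of order $\epsilon^{3/4}$. The $q$th root of the right side of (2.4) tends to the value in (1.3) as $q\to\infty$. For every $q$, it depends on $\rho$ only through $\gamma$.

REMARK 2.2. For $q=1$, the right side of (2.4) is $\kappa\gamma^2\epsilon$, and case (a) covers all contaminations when $p=1$. When $p\ge2$ and $H^*$ may vary freely with $\epsilon$, we have not determined the best constant in Theorem 2.1. It lies between 1 and 12. The next theorem shows that no fixed contamination exceeds the constant 1, even if its carriers have no moments.

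THEOREM 2.3. *Assume **A.1–A.4** and fix any $H^*$. Then*

$$\Psi(\theta)=\frac1\lambda\int x\,\psi(y-\theta'x)\,dH^*$$

*exists for almost all $\theta$, satisfies $\int\|\Psi\|\,d\Pi\le\kappa\gamma^2$, and $e/\epsilon\to\Psi$ in $L^1(\Pi)$.*

PROOF. For $x\ne0$, the density of $y-\theta'x$ under $\Pi$ is at most $\kappa/\|x\|$. Hence

$$\frac1\lambda\int\|x\|\,|\psi(y-\theta'x)|\,\Pi(d\theta)\le\kappa\gamma^2,\tag{2.7}$$

and the first two assertions follow from Fubini's theorem.

Fix $K$ and $0<\eta<1$. Split $R=R_1+R_2$ and $\Psi=\Psi_1+\Psi_2$ according to whether $\|x\|\le K$ or $\|x\|>K$. Put

$$m=H^*(\|x\|>K),\qquad w_0=\epsilon\Psi_1(\theta),\qquad g=\|e-w_0\|.$$

Since $\psi$ is uniformly continuous with compact support, $\nabla R_1(\theta+w)=-2w_0/h^2+o(1)$, uniformly in $\theta$ and $\|w\|\le2h$. Also $w_0/h^2$ is bounded. By Lemma 2.1(a), the gradient of $Q(w)+R_1(\theta+w)$ therefore differs from $2(w-w_0)/h^2$ by at most $2\alpha\|w-w_0\|/h^2+o(1)$. Integrating from $w_0$ to $e$, and using the minimizing property of $e$, we get

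$$(1-\alpha)g^2/h^2-o(1)\,g\le R_2(\theta+w_0)-R_2(\theta+e)\le N_{g+\|w_0\|}(\theta).$$

Here $N$, and $D$ below, refer to the part of $\nu$ coming from $\|x\|>K$, whose mass is at most $3m$.

Suppose that $g>\eta\epsilon$ and $g>\eta\|w_0\|$. For small $\epsilon$ the left side is then at least $g^2/(2h^2)$, and $g+\|w_0\|\le2g/\eta$. So in all cases

$$g\le\eta\epsilon+\eta\|w_0\|+D_k(\theta),\qquad k=8h^2/\eta^2.\tag{2.8}$$

By Lemma 2.2 and (2.7),

$$\limsup_{\epsilon\to0}\int\|e/\epsilon-\Psi\|\,d\Pi\le\eta+\kappa\gamma^2(\eta+144m/\eta^2+m).$$

Let $K\to\infty$ and then $\eta\to0$. ∎

**3. Hampel's problem for the average bias.** Inequality (2.7) explains why leverage does no harm to the average bias. An outlier pulls in proportion to $\|x\|$, but the chance that it pulls at all is of order $1/\|x\|$. M–estimates and bounded influence estimates can therefore be compared on the same linear scale. We need one more assumption.

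**A.5.** The score $\ell=-f'/f$ satisfies $E\ell^2(u)<\infty$.

In what follows $H_0$ is the model with $\theta=0$, and $E$ denotes expectation under it.

DEFINITION 3.1. A regression equivariant functional $T$ with $T(H_0)=0$ is *regular* if

$$IF_T(x,v)=\lim_{\epsilon\to0}\epsilon^{-1}T\big((1-\epsilon)H_0+\epsilon\delta_{(x,v)}\big)$$

exists $H_0$–almost everywhere, is square integrable, and satisfies $E[IF_T(x,u)\,x'\ell(u)]=I$. We put $V(T)=p^{-1}E\|IF_T\|^2$.

This is the customary setting of Hampel's problem (Hampel et al., 1986). The identity is the differentiated form of Fisher consistency. For an asymptotically linear estimate, $pV(T)$ is the trace of the asymptotic covariance matrix. The influence function may depend on $x$ in any way.

DEFINITION 3.2. The *average sensitivity* of $T$ and its diffuse limit are

$$\Gamma_\tau(T)=\sup_{(x,y)}\,\liminf_{\epsilon\to0}\frac{b_1(T,\epsilon,\delta_{(x,y)})}{\kappa\epsilon},\qquad\Gamma(T)=\liminf_{\tau\to\infty}\Gamma_\tau(T).$$

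Taking the supremum before the limit, or over more contaminations, can only increase $\Gamma_\tau$. The lower bounds below therefore apply to those versions too.

For an M–estimate satisfying **A.3** and **A.4**, (2.8) with $m=0$ gives $IF_T(x,v)=x\psi(v)/\lambda$, so $T$ is regular. The bound (2.7) is approached when $y=\mu'x$ and $\|x\|\to\infty$. Theorem 2.3 then yields

$$\Gamma_\tau(T)=\Gamma(T)=\gamma^2\qquad\text{for every }\tau.\tag{3.1}$$

By Theorem 2.2(a), exchanging the supremum and the limit does not change this value.

Let $\beta_0=\max|f'|$. Up to a constant factor, the optimal functions of Yohai and Zamar are

$$\psi_\beta(v)=\operatorname{sign}(v)\frac{(|f'(v)|-\beta)^+}{f(v)},\qquad0<\beta<\beta_0.$$

They satisfy **A.3**. Write $\lambda_\beta$, $\gamma_\beta$, $V_\beta$ and $IF_\beta$ for the quantities attached to $\psi_\beta$. Finally, put

$$W(x,v)=\exp\left(-\frac{v^2}{2\tau^2\|x\|^2}\right),\qquad\Delta_\tau^2=\frac1pE\big[\|x\|^2\ell^2(u)(1-W(x,u))^2\big],$$

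with $W(0,v)=0$. By dominated convergence, $\Delta_\tau\to0$ as $\tau\to\infty$.

THEOREM 3.1. *Assume **A.1**, **A.2** and **A.5**. Let $T$ be regular and let $0<\beta<\beta_0$.*

*(a) For every $\tau$, with $V=V(T)$ and $\Gamma_\tau=\Gamma_\tau(T)$,*

$$\frac1pE\|IF_T-IF_\beta\|^2\le V-V_\beta+\frac2{\lambda_\beta}\left[\beta(\Gamma_\tau-\gamma_\beta^2)+\Delta_\tau\sqrt V\right].\tag{3.2}$$

*(b) If $\Gamma(T)\le\gamma_\beta^2$, then $V(T)\ge V_\beta$, with equality only if $IF_T=IF_\beta$ almost everywhere.*

*(c) $\Gamma(T)\ge1/\beta_0$, and this constant cannot be increased.*

PROOF. Put the outlier at $(x,\mu'x)$, with $x\neq0$. By equivariance, its effect at $\theta$ equals the effect of $(x,v)$ at 0, where $v=(\mu-\theta)'x$. Under $\Pi$ this $v$ has density $\kappa W(x,v)/\|x\|$. Since $f>0$, Fatou's lemma gives, for $G_0$–almost all $x\ne0$,

$$\int\|IF_T(x,v)\|\,W(x,v)\,dv\le\Gamma_\tau\|x\|.\tag{3.3}$$

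With this constraint available, we can use a multiplier argument like those of Hampel and of Yohai and Zamar. Let $\chi=\ell-\psi_\beta$, so that $|\chi|=\min(|\ell|,\beta/f)$. Write $\chi=\chi W+\chi(1-W)$. Apply (3.3) to the first part and the Cauchy–Schwarz inequality to the second. As $E\|x\|^2=p$,

$$E[IF_T'\,x\,\chi(u)]\le p\beta\Gamma_\tau+p\Delta_\tau\sqrt V.$$

Regularity gives $E[IF_T'\,x\,\ell(u)]=p$. Therefore

$$p^{-1}E[IF_T'\,x\,\psi_\beta(u)]\ge1-\beta\Gamma_\tau-\Delta_\tau\sqrt V.\tag{3.4}$$

Wherever $\psi_\beta(v)\ne0$ we have $\chi(v)=\beta\operatorname{sign}(v)/f(v)$. So $\lambda_\beta=E(\psi_\beta\ell)=E\psi_\beta^2+\beta\int|\psi_\beta|$, that is,

$$1=\lambda_\beta V_\beta+\beta\gamma_\beta^2.\tag{3.5}$$

The left side of (3.2) equals $V+V_\beta-2(p\lambda_\beta)^{-1}E[IF_T'\,x\,\psi_\beta(u)]$. Substituting (3.4) and (3.5) proves (a). Part (b) follows on taking the lower limit as $\tau\to\infty$.

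Inequality (3.4) also holds for $\beta=\beta_0$, where $\psi_\beta=0$. This gives the bound in (c). By (3.5), $\gamma_\beta^2\le1/\beta$, so by (3.1) the bound is approached as $\beta\uparrow\beta_0$. ∎

REMARK 3.1. By (3.1) and part (b), the M–estimate based on $\psi_\beta$ minimizes $V$ among all regular estimates with $\Gamma\le\gamma_\beta^2$, for every $p$ and $G_0$. The optimal influence function is unique and linear in $x$, so it does not downweight leverage at all. The constant $1/\beta_0$ in (c) is the square of the least $\gamma^{**}$ in the residual admissible class of Yohai and Zamar.

REMARK 3.2. In high dimension the prior need not be diffuse. If $V(T)\le V_\beta$, then (3.2) gives

$$\Gamma_\tau(T)\ge\gamma_\beta^2-\Delta_\tau\sqrt{V_\beta}/\beta.$$

Since $(1-e^{-t})^2\le t$ for $t\ge0$, we have $\Delta_\tau^2\le E[u^2\ell^2(u)]/(2p\tau^2)$. For normal errors this bound is $3/(2p\tau^2)$. Thus $\psi_\beta$ is then optimal up to $O(1/(\tau\sqrt p))$, uniformly in $G_0$.

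The lower bound does not depend on the existence of an influence function. Let $T_n$ be any regression equivariant statistic which is symmetric in the observations $z_i=(x_i,y_i)$. Replace one observation by a fixed outlier $z$, and define

$$V=\frac npE\|T_n\|^2,\qquad\Gamma_\tau=\frac n\kappa\sup_z\int\|E_\theta T_n(z_1,\dots,z_{n-1},z)-\theta\|\,\Pi(d\theta).\tag{3.6}$$

An undefined expectation is counted as an infinite bias.

THEOREM 3.2. *Assume **A.1**, **A.2** and **A.5**, and suppose that $V<\infty$ in (3.6). Then, for every $n$, $\tau$ and $0<\beta<\beta_0$, inequality (3.2) holds with the quantities (3.6) and with left side*

$$\frac np\,E\Big\|T_n-\frac1n\sum_{i=1}^nIF_\beta(z_i)\Big\|^2.$$

PROOF. Let $J(z)=nE\,T_n(z_1,\dots,z_{n-1},z)$. By equivariance, (3.3) holds with $J$ in place of $IF_T$. By symmetry, for square integrable $\varphi$,

$$E[J'\varphi]=E\Big[T_n'\sum_i\varphi(z_i)\Big].\tag{3.7}$$

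The model is differentiable in quadratic mean by **A.2** and **A.5**, and $E_\theta\|T_n\|^2$ is locally bounded. We may therefore differentiate $E_\theta T_n=\theta+ET_n$ under the integral sign, as in the Cramér–Rao inequality. With (3.7) this gives $E[J'x\ell(u)]=p$.

The function $\varphi=x\chi(u)(1-W(x,u))$ is odd in $u$, so it has mean zero. By (3.7) and the Cauchy–Schwarz inequality, $E[J'\varphi]\le p\Delta_\tau\sqrt V$. Hence (3.4) holds for $J$. By (3.7) again, the new left side equals $V+V_\beta-2(p\lambda_\beta)^{-1}E[J'x\psi_\beta(u)]$. Now use (3.5) as before. ∎

REMARK 3.3. Theorem 3.2 is a lower bound only. We have shown that $\psi_\beta$ attains the bound in the sense of Theorem 3.1, and we make no claim about the finite sample moments of the M–estimate.

**4. Some numerical comparisons.** Suppose that $T$ is regular and that $\|IF_T(x,v)\|$ is a nondecreasing function of $|v|$, as it is for the Krasker–Welsch estimate. An outlier with $y\to\infty$ then exerts its full influence whatever the value of $\theta$. So $\kappa\Gamma_\tau(T)$ is at least the essential supremum of $\|IF_T\|$ over $x\ne0$, and regularity gives

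$$p\le\kappa\Gamma_\tau(T)\,E\|x\|\,E|\ell(u)|\le\kappa\Gamma_\tau(T)\,2f(0)\sqrt p.$$

For $N(0,1)$ errors, the worst average bias of such an estimate therefore has slope at least $\sqrt{\pi p/2}$ at $\epsilon=0$, for every $\tau$. For an M–estimate, the worst slope over fixed contaminations is $\gamma^2/(\tau\sqrt{2\pi})$. The second slope is the smaller as soon as

$$\tau\sqrt p>\gamma^2/\pi.$$

Here $\tau\sqrt p$ is the root mean square of $(\theta-\mu)'x$, that is, the prior uncertainty about the regression function. Table 1 gives these constants, computed from the values of $\gamma^{**}$ in Tables 1 and 2 of Yohai and Zamar (1992).

| $\psi$ | efficiency | $\gamma$ | $\Gamma=\gamma^2$ | $\tau\times$ slope | $\gamma^2/\pi$ |
|---|---|---|---|---|---|
| optimal | 0.95 | 2.78 | 7.7 | 3.1 | 2.5 |
| optimal | 0.90 | 2.57 | 6.6 | 2.6 | 2.1 |
| optimal | 0.80 | 2.36 | 5.6 | 2.2 | 1.8 |
| bisquare | 0.95 | 3.10 | 9.6 | 3.8 | 3.1 |

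Table 1. Average sensitivities of M–estimates for normal errors.

An uncertainty of 2.5 error standard deviations is thus enough to reverse the ranking given by the maximum bias. Beyond it, the 95% efficient optimal M–estimate has a smaller worst first order average bias than every regular estimate with monotone influence, whatever its efficiency.

**REFERENCES**

Berrendero, J. R., Mendes, B. V. M. and Tyler, D. E. (2007). On the maximum bias functions of MM–estimates and constrained M–estimates of regression. *Ann. Statist.* **35**, 13–40.

Berrendero, J. R. and Zamar, R. H. (2001). Maximum bias curves for robust regression with non–elliptical regressors. *Ann. Statist.* **29**, 224–251.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. 38th International Conference on Machine Learning.*

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions.* Wiley, New York.

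He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**, 314–337.

Krasker, W. S. and Welsch, R. E. (1982). Efficient bounded–influence regression estimation. *J. Amer. Statist. Assoc.* **77**, 595–604.

Maronna, R. A. and Yohai, V. J. (1993). Bias–robust estimates of regression based on projections. *Ann. Statist.* **21**, 965–990.

Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min–max bias robust regression. *Ann. Statist.* **17**, 1608–1630.

Riani, M., Atkinson, A. C. and Perrotta, D. (2014). A parametric framework for the comparison of methods of very robust regression. *Statist. Sci.* **29**, 128–143.

Shevlyakov, G., Morgenthaler, S. and Shurygin, A. (2008). Redescending M–estimators. *J. Statist. Plann. Inference* **138**, 2906–2917.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51**, 385–463.

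Svarc, M., Yohai, V. J. and Zamar, R. H. (2002). Optimal bias–robust M–estimates of regression. In *Statistical Data Analysis Based on the $L_1$–Norm and Related Methods*, Y. Dodge (ed.), Birkhäuser, Basel.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.

Yohai, V. J. and Zamar, R. H. (1992). Optimally bounding a generalized gross error sensitivity of unbounded influence M–estimates of regression. Working Paper 92-44, Universidad Carlos III de Madrid. See also: Optimal locally robust M–estimates of regression, *J. Statist. Plann. Inference* **64** (1997), 309–323.

Yohai, V. J. and Zamar, R. H. (1993). A minimax–bias property of the least α–quantile estimates. *Ann. Statist.* **21**, 1824–1842.
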